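\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ev}{\mathsf{E}_v}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tw}{\tilde w}
\newcommand{\ts}{\tilde s}
\newcommand{\hf}{\hat f}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A staircase law for converting one kind of training data into another}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lowering the temperature of a sample, removing outliers or label noise, and producing labelled examples from unlabelled ones all convert data about an unknown density into data of another kind. How many input observations are needed for $n$ outputs that are jointly close in total variation to real ones? One can always learn the density and simulate, and it is unclear when anything better is possible. We show that the answer is governed by an order $J\in\{1,2,\dots,\infty\}$ that compares the score ranges of the two observation models. Over classes with metric entropy $O(\epsilon^{-\gamma})$, $\gamma\le2$, the worst-case cost is $n^{1+o(1)}$ if $J=1$. Otherwise it is $n^{1+\gamma/2+o(1)}$, the cost of learning. Over the $d$-dimensional Barron class, $d\ge2$, the exact exponent is $(2(J-1)d+2)/((J-1)d+2J)$, and we obtain a similar formula for H\"older classes. Below these exponents the error of every converter tends to one. For sampling from $f^\alpha$ given samples from $f$, the order is $\lceil\alpha\rceil$, so the exponent is a step function of the temperature.
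\end{abstract}

\section{Introduction}

The data that a learner has are often not the data that it wants. It may hold samples from a density $f$ and want samples from the sharper density proportional to $f^\alpha$. It may want to remove a known fraction of outliers, or to undo a known rate of label flips. Or it may hold only positive examples and want to run an algorithm designed for labelled ones. If converted data are close to real data in total variation, every downstream guarantee carries over. The natural baseline is to estimate $f$ and sample from the estimate. To produce $n$ observations, this requires accuracy $o(n^{-1/2})$, which in a nonparametric class takes polynomially more than $n$ inputs.

Earlier work that bears on this problem falls into two groups: (i) \emph{comparison of experiments} and (ii) \emph{algorithms that transform samples}. The first rests on Le Cam's deficiency \cite{lecam}. For univariate smoothness above $1/2$, regression, density estimation and generalized linear models are asymptotically equivalent to white noise models \cite{bl,nussbaum,gn}. There are extensions to multivariate and additive regression \cite{reiss,jmr}. Equivalence fails at smoothness $1/2$ \cite{bz}, and sharp deficiency bounds are given in \cite{rs}. These results compare experiments of equal sample size, and do not say how much extra data repairs a failure. The second group includes sample amplification \cite{agsv,aghsv}, which enlarges a sample without learning its law, and sampling correctors \cite{cgr}, for which the comparison with learning is a central question. It also includes reductions between parametric models \cite{bbh,lbp} and Bernoulli factories \cite{ko}. On a finite alphabet, repeated values in a sample have been used to lower its temperature \cite{calm}.

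This leaves a basic question open: \emph{in a nonparametric class, how many observations does a conversion need, and when is it cheaper than learning?} For the tasks above we know of no published superlinear lower bound. Estimation rates give no guidance, since they are typically the same before and after the conversion.

\subsection{Our contribution}

We answer the question, at the level of exponents, for all pairs of observation models in a broad family. One observation at a point $x$ carries a bounded amount of evidence about $f(x)$, measured by its score. The order $J$ is the number of source observations whose scores must be added to match any one target score. If $f$ has fine structure that cannot be learned, these $J$ observations must lie close together, and such collisions are rare. Our results are as follows.

\begin{enumerate}
\item We prove a lower bound against all converters, with no restriction on computation (Theorem~\ref{thm:lower}). It exhibits a classifier that separates converted data from real data with vanishing error.
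\item We construct matching converters, which accept or reject synthetic uniform points using a pilot estimate and local counts (Theorem~\ref{thm:upper}).
\item For classes of given entropy we obtain a dichotomy (Corollary~\ref{cor:entropy}). As soon as $J\ge2$, nothing improves on the exponent of learning in the worst case. This applies to removing any fixed fraction of outliers, however small.
\item For Barron and H\"older classes we determine the exponent as a function of $J$ (Corollaries~\ref{cor:barron} and~\ref{cor:holder}).
\end{enumerate}

\noindent\textbf{Organization.} Section~\ref{sec:method} defines the problem and the converters. Section~\ref{sec:theory} states the two general theorems, and Section~\ref{sec:examples} applies them. The appendices contain the proofs.

\smallskip
\noindent\textbf{Notation.} We work on $\T^d=\mathbb R^d/\mathbb Z^d$ with $d$ fixed. For points and frequencies, $|\cdot|$ is the maximum norm; for subsets of $\T^d$ it is Lebesgue measure. We write $\|\cdot\|_q$ for the $L^q(\T^d)$ norm and $f_{[k]}$ for the Fourier coefficients of $f$. A \emph{wave} of amplitude $a$ and frequency $k\in\mathbb Z^d\setminus\{0\}$ is a function $a\cos(2\pi k\cdot x+\vartheta)$. Total variation takes values in $[0,1]$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or $f$, and $\tilde O$ also hides logarithms. Throughout, $L=\lceil\log n\rceil$.

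\section{Source Data, Target Data and Converters}\label{sec:method}

\subsection{Setup}

Let $\cF$ be a class of densities on $\T^d$ with values in $U=[1/2,3/2]$. A \emph{view} is a finite family $(w_y)$ of known $C^2$ functions $U\to(0,\infty)$, indexed by labels $y$. An observation of $f$ through this view is a pair $(x,y)$ with density proportional to $w_y(f(x))$. We fix a source view $(w_y)$ with law $P_f$ and a target view $(\tw_z)$ with law $Q_f$. The target is arbitrary. On the source we assume the following throughout.

\begin{condition}[Affine source]\label{cond:source}
Every $w_y$ is affine, $\sum_yw_y(1)=1$, and some label $y^\circ$ has slope $w'_{y^\circ}\ne0$.
\end{condition}

Thus $P_f$ has density exactly $w_y(f(x))$. A \emph{converter} is a Markov kernel $\mathsf K$ from $N$ source observations to $n$ target observations. The smallest achievable error is the deficiency
\[
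\delta_\cF(N,n)=\inf_{\mathsf K}\ \sup_{f\in\cF}\ \mathsf{TV}\big(\mathsf KP_f^{\otimes N},\,Q_f^{\otimes n}\big).
\]

\begin{definition}[Conversion exponent]
The class $\cF$ has conversion exponent $\rho^\star\ge1$ if $\delta_\cF(\lfloor n^\rho\rfloor,n)$ tends to $0$ for all $\rho>\rho^\star$ and to $1$ for all $1<\rho<\rho^\star$.
\end{definition}

\subsection{Scores and the order of a conversion}

Define the scores $s_y=w_y'/w_y$ and $\ts_z=\tw_z'/\tw_z$. Let $I(u)$ be the smallest interval that contains $0$ and all $s_y(u)$. Define $\tilde I(u)$ from the $\ts_z(u)$ in the same way.

\begin{definition}[Order]
The order $J$ is the least integer $j\ge1$ such that $\tilde I(u)\subseteq jI(u)$ for all $u\in U$. If there is no such integer, $J=\infty$.
\end{definition}

Table~\ref{tab:orders} gives examples. In its second and third rows the ratio of the positive scores is largest at $u=1/2$. The view $(u/2,1/2)$ mixes real samples with labelled uniform noise, as in noise-contrastive estimation \cite{gh}. It has the same interval $I(u)=[0,1/u]$ as plain samples, so using it as the source changes none of the orders.

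\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Task & Source & Target & Order $J$\\
\midrule
Tempering, $\alpha>0$ & $u$ & $u^\alpha$ & $\lceil\alpha\rceil$\\
Removing uniform outliers & $(1-\epsilon)u+\epsilon$ & $u$ & $\lceil\frac{1+\epsilon}{1-\epsilon}\rceil$\\[2pt]
Removing label flips, $\epsilon<\frac12$ & $\frac12\{1\pm(1-2\epsilon)(u-1)\}$ & $(\frac u2,1-\frac u2)$ & $\lceil\frac{1+2\epsilon}{1-2\epsilon}\rceil$\\[2pt]
Labelled examples to samples & $(\frac u2,1-\frac u2)$ & $u$ & $1$\\[2pt]
Samples to labelled examples & $u$ & $(\psi(u),1-\psi(u))$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Orders of some conversions. Here $\psi:U\to(0,1)$ is any nonconstant $C^2$ link.}
\label{tab:orders}
\end{table}

\subsection{Our Method}\label{sec:converter}

Use the first half of the data to compute a pilot estimate $\hf:\T^d\to U$, and put $e=f-\hf$. We aim to generate points with density proportional to
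\begin{equation}\label{eq:linear}
\tw_z(\hf)\{1+\ts_z(\hf)\,e\}=\tw_z(f)+O(e^2).
\end{equation}
The converter runs a sequence of trials. Each trial produces a proposal $(x,z)$ and a weight $V\ge0$. The proposal is accepted with probability $V/V_{\max}$, where $V_{\max}$ is a deterministic upper bound on $V$. The first $n$ accepted proposals are returned. If the procedure runs out of data or trials, its output is arbitrary.

When $J<\infty$, the definition of the order provides a label $y(x,z)$ and a number $\theta=\theta(x,z)\in[0,1]$ such that
\begin{equation}\label{eq:theta}
\ts_z(\hf(x))=\theta J\,s_{y(x,z)}(\hf(x)).
\end{equation}
We take a label with the largest or smallest score, according to the sign of the left side.

\smallskip
\noindent\textbf{Order one.} Run $\lfloor N/2\rfloor$ trials. In each, draw $z$ uniformly and toss a fair coin. On heads, take an unused source observation $(x,y)$ and set
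\[
V=\theta\,\one\{y=y(x,z)\}\,\tw_z(\hf(x))/w_y(\hf(x)).
\]
On tails, draw $x$ uniformly and set $V=(1-\theta)\tw_z(\hf(x))$.

\smallskip
\noindent\textbf{Higher orders.} Partition $\T^d$ into $M=m^d$ equal cubes, called cells, and let $\Pi$ denote averaging over cells. Put $H=JL$ if $J<\infty$ and $H=L$ otherwise.
\begin{enumerate}
\item From the second half of the data, form $H$ independent samples, called layers, each of size $\mathrm{Poisson}(N/(4H))$. Count the observations by layer, cell and label. The counts are independent, and those with label $y$ are $\mathrm{Poisson}(\lambda w_y(\Pi f))$, where $\lambda=N/(4HM)$.
\item Draw $M$ independent uniform proposals $(x,z)$. Assign to each $J$ layers (one layer if $J=\infty$) that no earlier proposal in its cell has used.
\item If $J<\infty$, let $C_1,\dots,C_J$ be the counts of label $y=y(x,z)$ in the cell of $x$ in these layers, and set
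\begin{equation}\label{eq:Vfinite}
V=\tw_z(\hf(x))\Big\{1-\theta+\theta\prod_{l=1}^J\frac{\min(C_l,L)}{\lambda w_y(\Pi\hf(x))}\Big\}.
\end{equation}
\item If $J=\infty$, let $C_1$ be the corresponding count of label $y^\circ$, and set
\begin{equation}\label{eq:Vinf}
V=\tw_z(\hf(x))\big\{1+\ts_z(\hf(x))[\hat e]_\kappa\big\},\qquad
\hat e=\frac{C_1/\lambda-w_{y^\circ}(\Pi\hf(x))}{w'_{y^\circ}}.
\end{equation}
Here $[\cdot]_\kappa$ is truncation to $[-\kappa,\kappa]$, and $\kappa>0$ is a constant with $\kappa|\ts_z|\le1$ for all $z$.
\end{enumerate}
Localizing around a pilot is standard in the comparison of experiments \cite{nussbaum}. The product in \eqref{eq:Vfinite} is a local version of the product coins used in \cite{ko,calm}.

\section{Theory}\label{sec:theory}

Fix $\rho>1$ and let $N=\lfloor n^\rho\rfloor$. Both theorems involve the quantity
\[
\mu_j(\rho)=\rho+\frac{\rho-1}{j-1}\quad(2\le j<\infty),\qquad\mu_\infty(\rho)=\rho .
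\]
For finite $j$, if $N$ points are thrown into $n^{\mu_j(\rho)}$ cells, then about $n$ cells receive $j$ points.

\begin{theorem}[Upper bound]\label{thm:upper}
We have $\delta_\cF(N,n)\to0$ if there is a pilot for which one of the following holds in probability, uniformly over $\cF$.
\begin{itemize}
\item[(a)] $n\|e\|_2^2\to0$.
\item[(b)] $J=1$ and $n\|e\|_4^4\to0$.
\item[(c)] $J\ge2$ and
\[
n\Big\{\|e\|_4^4+\|e-\Pi e\|_2^2+\|\hf-\Pi\hf\|_\infty^2\|e\|_2^2\Big\}\to0
\]
for a partition with $M\asymp n^\mu$ cells, where $\rho<\mu<\mu_J(\rho)$ if $J<\infty$, and $1<\mu<\rho$ if $J=\infty$.
\end{itemize}
\end{theorem}

Part (a) is the baseline of learning and then simulating. Part (c) says that the portion of $f$ that is constant on cells need only be learned to accuracy $o(n^{-1/4})$. The next theorem shows that structure on a finer scale cannot be passed on in this way.

\begin{theorem}[Lower bound]\label{thm:lower}
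Let $j$ be an integer with $2\le j\le J$. There is $c\in(-1/2,1/2)$, depending only on $j$ and the views, such that the following holds with $f_0(x)=1+c\cos(2\pi x_1)$. Fix $\eta\in(0,1/4)$ and put
\[
D=\lceil n^{\rho-1+2\eta}\rceil,\qquad a=n^{-(\rho+\eta)/2}.
\]
Suppose that, for all large $n$, the class $\cF$ contains $f_0+h$ whenever $\|h\|_\infty\le n^{\eta-1/2}$ and $h$ is a sum of $D$ waves of amplitude $a$ with frequencies $|k|\le n^{(\mu_j(\rho)+2\eta)/d}$. Then $\delta_\cF(N,n)\to1$.
\end{theorem}

Each wave is too weak to be detected in the source, since $Na^2\to0$. Their sum is visible in real target data to a classifier that knows $h$, since $nDa^2\to\infty$. The classifier adds up $h$ over output points with a chosen label. We show that the posterior mean of $h(x)$ is essentially proportional to the sum of the scores of the source points near $x$. Almost all output points have at most $j-1$ such neighbours, so converted data correlate too weakly with $h$.

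\begin{remark}
Correlating an output with a hidden quantity is familiar from tracing attacks \cite{dssuv}. Hiding a weak signal in one of many directions is the hide-and-seek construction of \cite{shamir}. The additional difficulty here is that the correlation must be bounded with its exact constant, because that constant is what separates $j-1$ from $j$.
\end{remark}

\section{Examples and Conversion Rates}\label{sec:examples}

\subsection{Classes of given metric entropy}

We say that $\cF$ has \emph{entropy exponent at most $\gamma$} if, for $0<t\le1$, it has a $t$-net in the supremum norm of cardinality $\exp(O(t^{-\gamma}))$.

\begin{corollary}\label{cor:entropy}
Let $\gamma>0$.
\begin{itemize}
\item[(a)] If $J=1$ and $\gamma\le2$, every class with entropy exponent at most $\gamma$ has conversion exponent $1$.
\item[(b)] For any $J$, every class with entropy exponent at most $\gamma$ satisfies $\delta_\cF(\lfloor n^\rho\rfloor,n)\to0$ when $\rho>1+\gamma/2$.
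\item[(c)] There is a class with entropy exponent at most $\gamma$ whose conversion exponent is $1+\gamma/2$ for every pair of views with $J\ge2$.
\end{itemize}
\end{corollary}

For $\gamma\le2$, raising the temperature is therefore nearly free, while lowering it by any fixed amount can be as expensive as learning. Likewise, labelled examples yield samples at nearly linear cost, while the reverse can require learning the density.

\subsection{Barron classes}

For $\beta>0$, let $\mathcal B_\beta$ consist of the continuous real functions with
\[
f_{[0]}=1,\qquad\sum_{k\ne0}|k|^\beta|f_{[k]}|\le\tfrac12 .
\]
These are densities with values in $U$. The cases $\beta=1$ and $\beta=2$ are periodic versions of the standard classes for two-layer sigmoidal and ReLU networks \cite{barron,kb}.

\begin{corollary}\label{cor:barron}
Let $0<\beta\le2$. For every order $J$, the conversion exponent of $\mathcal B_\beta$ is $\max\{1,\rho_J\}$, where
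\[
\rho_J=\frac{2(J-1)d+2\beta}{(J-1)d+2J\beta},\qquad\rho_\infty=\frac{2d}{d+2\beta}.
\]
\end{corollary}

For example, take $d=10$, $\beta=1$ and the target $f^\alpha$. The exponent is $1$ for $0<\alpha\le1$, then $11/7$ for $1<\alpha\le2$, then $21/13$ for $2<\alpha\le3$. The steps increase to $5/3$, the exponent for producing labelled examples. For every $J\ge2$ the exponent tends to $2$ as $d\to\infty$.

\subsection{H\"older classes}

For $0<\beta\le1$, let $\mathcal H_\beta$ consist of the densities with values in $U$ that satisfy $|f(x)-f(x')|\le4|x-x'|^\beta$.

\begin{corollary}\label{cor:holder}
For $2\le J\le\infty$, the conversion exponent of $\mathcal H_\beta$ is
\[
\max\Big\{1,\ \frac1J+\Big(1-\frac1J\Big)\frac d{2\beta}\Big\}.
\]
\end{corollary}

\begin{remark}
Our results determine exponents and leave factors $n^{o(1)}$ open. The lower bound in Corollary~\ref{cor:barron} holds for all $\beta>0$, but for $J\ge2$ our upper bound uses $\beta\le2$. We do not determine the cost of order-one conversions for entropy exponents above $2$.
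\end{remark}

\appendix

\section{Proofs for the Upper Bound}

\subsection{Proof of Theorem~\ref{thm:upper}}

We condition on the first half of the data. Outside an event of uniformly vanishing probability, the quantity in the hypothesis is bounded by a deterministic sequence tending to zero.

\smallskip
\noindent\underline{\sc Step 1. Normalization, and part (a).} Suppose that functions $g_z\ge0$ satisfy
\begin{equation}\label{eq:goal}
\sum_z\|g_z-\tw_z(f)\|_2^2=o(1/n).
\end{equation}
The functions $\tw_z$ are bounded above and away from zero. Hence the total masses of $(g_z)$ and $(\tw_z(f))$ differ by $o(n^{-1/2})$, and the law $Q'$ with density proportional to $g_z(x)$ has $\chi^2(Q'\|Q_f)=o(1/n)$. It follows that $\mathsf{TV}(Q'^{\otimes n},Q_f^{\otimes n})\to0$. Taking $g_z=\tw_z(\hf)$ proves (a).

In an infinite sequence of i.i.d.\ trials, the accepted proposals are i.i.d. For (b) and (c), it therefore suffices to verify \eqref{eq:goal} for a multiple of their density, and to show that $n$ proposals are accepted in the available trials with probability tending to one.

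\smallskip
\noindent\underline{\sc Step 2. Part (b).} Since $w_y$ is affine, $w_y(f)/w_y(\hf)=1+s_y(\hf)e$. By \eqref{eq:theta}, an accepted proposal has density proportional to
\[
g_z=\tw_z(\hf)\big\{1-\theta+\theta(1+s_{y(x,z)}(\hf)e)\big\}=\tw_z(\hf)\{1+\ts_z(\hf)e\}.
\]
Now \eqref{eq:goal} follows from \eqref{eq:linear}. We can take $V_{\max}$ constant, so the acceptance probability is bounded below. As $N/n\to\infty$, enough proposals are accepted.

\smallskip
\noindent\underline{\sc Step 3. Independence of the trials in part (c).} The total size of the layers is $\mathrm{Poisson}(N/4)$, which exceeds $N/2$ with vanishing probability. Some cell receives more than $L$ proposals with probability at most $M/L!\to0$. Up to an error $o(1)$, we may therefore analyze the procedure with unlimited data and layers. In that procedure no count is used twice, so the trials are i.i.d. An accepted proposal has density proportional to $g_z(x)=\E[V\mid x,z]$.

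We show in the next two steps that, pointwise,
\begin{equation}\label{eq:pointwise}
|g_z-\tw_z(f)|\lesssim e^2+(\Pi e)^2+|e-\Pi e|+|\hf-\Pi\hf|\,|e|+n^{-1}.
\end{equation}
This implies \eqref{eq:goal}, because $\|\Pi e\|_4\le\|e\|_4$.

\smallskip
\noindent\underline{\sc Step 4. Finite order.} Since $\mu>\rho$, we have $\lambda\to0$. A Poisson variable $C$ with mean $\ell\le1$ satisfies $\E(C-L)_+\le\ell\,\mathbb P(C\ge L)\le\ell/L!$. Each of the independent factors in \eqref{eq:Vfinite} thus has mean $1+s_y(\Pi\hf)\Pi e+O(1/n)$, and
\[
g_z=\tw_z(\hf)\{1+\theta Js_y(\Pi\hf)\Pi e\}+O\big((\Pi e)^2+n^{-1}\big).
\]
The function $s_y$ is bounded and Lipschitz, so \eqref{eq:theta} and \eqref{eq:linear} give \eqref{eq:pointwise}. We can take $V_{\max}\asymp(L/\lambda)^J$. The number of accepted proposals is then binomial with mean of order
\[
M(\lambda/L)^J=n^{J\rho-(J-1)\mu-o(1)}.
\]
The exponent exceeds $1$ because $\mu<\mu_J(\rho)$.

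\smallskip
\noindent\underline{\sc Step 5. Infinite order.} Here $\lambda=n^{\rho-\mu-o(1)}$ grows polynomially. The variable $\hat e$ in \eqref{eq:Vinf} has mean $\Pi e$, and its $q$-th absolute central moment is $O(\lambda^{-q/2})$ for each fixed $q$. Taking $q$ large,
\[
|\E[\hat e]_\kappa-\Pi e|\le(|\Pi e|-\kappa/2)_++\E(|\hat e-\Pi e|-\kappa/2)_+\lesssim(\Pi e)^2+n^{-1}.
\]
Together with \eqref{eq:linear}, this gives \eqref{eq:pointwise}. We can take $V_{\max}$ constant, and $M/n\to\infty$, so enough proposals are accepted. \qed

\section{Proofs for the Lower Bound}

\subsection{A prior made of random waves}

Write $\mu=\mu_j(\rho)$ and set
\[
R=\lceil n^{(\mu+\eta)/d}\rceil,\quad p=R^d,\quad\omega=n^{\eta/(2d)}/R,\quad\sigma^2=a^2/2,\quad A=nD\sigma^2 .
\]
Since $(j-1)(\mu-\rho)=\rho-1$, these choices give
\begin{equation}\label{eq:scales}
Na^2\le n^{-\eta},\quad N/p\le n^{-\eta},\quad A\asymp n^\eta,\quad N\omega^d\le n^{-\eta/2},\quad N(N\omega^d)^{j-1}\le n^{1-\eta/2}.
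\end{equation}

Fix an integer $r\ge d(\rho+1)/\eta$. Let $k^0=\sum_{l=1}^r(\xi_l-\xi_l')$, where the $2r$ vectors are independent and uniform on $\{0,\dots,R-1\}^d$. Every atom of $k^0$ has mass at most $1/p$, and
\[
K(x):=\E e^{2\pi ik^0\cdot x}=\prod_{l=1}^d\Big(\frac{\sin\pi Rx_l}{R\sin\pi x_l}\Big)^{2r}\le\min\{1,(2R|x|)^{-2r}\}.
\]
A \emph{random wave} is $v(x)=a\cos(2\pi k\cdot x+\vartheta)$. Here $k$ has the law of $k^0$ conditioned to be nonzero, and $\vartheta$ is an independent uniform phase. We write $\Ev$ for the average over $v$ with everything else held fixed.

We have $\Ev v(x)=0$ and $\Ev v(x)v(x')=\Gamma(x-x')$, where $\Gamma=\sigma^2(K-\pi_0)/(1-\pi_0)$ and $\pi_0=\mathbb P(k^0=0)\le1/p$. Hence
\begin{equation}\label{eq:kernel}
|\Gamma/\sigma^2-K|\le2/p,\qquad0\le K\le1,\qquad K(x)\le\frac1{nN}\ \text{ for }|x|>\omega .
\end{equation}
The atoms of $k$ have mass at most $2/p$. For real $\psi\in L^2$ and real coefficients $\zeta_v$, Parseval's identity and then duality give
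\begin{equation}\label{eq:bessel}
\Ev\langle v,\psi\rangle^2\le\frac{a^2}p\|\psi\|_2^2,\qquad\|\Ev[\zeta_vv]\|_2^2\le\frac{a^2}p\,\Ev\zeta_v^2 .
\end{equation}

We use two standard inequalities, for a fixed even $q\ge2$. The Burkholder--Rosenthal inequality \cite{burkholder} states that martingale differences $d_i$ satisfy
\[
\E\Big|\sum_id_i\Big|^q\le C_q\Big\{\E\Big(\sum_i\E_{i-1}d_i^2\Big)^{q/2}+\sum_i\E|d_i|^q\Big\}.
\]
If $|d_i|\le\alpha W_{i-1}$ and $\E_{i-1}d_i^2\le\alpha'^2W_{i-1}^2$ for $i\le\ell$, Minkowski's inequality then gives
\begin{equation}\label{eq:rosenthal}
\Big(\E\Big|\sum_{i\le\ell}d_i\Big|^q\Big)^{1/q}\lesssim\big(\alpha'\sqrt\ell+\alpha\ell^{1/q}\big)\max_{i<\ell}(\E W_i^q)^{1/q}.
\end{equation}
Nikolskii's inequality states that a trigonometric polynomial $\phi$ with frequencies $|k|\le rR$ satisfies
\begin{equation}\label{eq:nikolskii}
\|\phi\|_\infty^q\lesssim p\,\|\phi\|_q^q .
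\end{equation}
It follows by applying Cauchy--Schwarz to the $O(p)$ Fourier coefficients of $\phi^{q/2}$.

Let $h=v_1+\dots+v_D$ be a sum of independent random waves. By \eqref{eq:rosenthal} and \eqref{eq:nikolskii}, $\E\|h\|_\infty^q\lesssim p(Da^2)^{q/2}\lesssim p\,n^{q(\eta-1)/2}$. Since $q$ is arbitrary,
\begin{equation}\label{eq:sup}
\mathbb P(\|h\|_\infty>n^{\eta-1/2})=O(n^{-C})\quad\text{for every fixed }C .
\end{equation}
The same bound holds with one wave omitted. For large $n$ we have $rR\le n^{(\mu+2\eta)/d}$, so $f=f_0+h$ belongs to $\cF$ with probability tending to one.

\subsection{The classifier}

Since $j-1<J$, there is $u\in U$ with $\tilde I(u)\not\subseteq(j-1)I(u)$. By continuity we may take $u$ in the interior of $U$. Thus there are a target label $z^\star$ and a sign $\varsigma\in\{-1,1\}$ such that
\[
\varsigma\ts_{z^\star}(u)>(j-1)\max\{0,\max_y\varsigma s_y(u)\}.
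\]
Put $c=u-1$, so that $f_0(0)=u$. Call a density $g$ \emph{regular} if $\|g-f_0\|_\infty\le n^{\eta-1/2}$. By continuity, there are a fixed ball $B$ around $0$ and constants $b,b',\epsilon>0$, with $b'>(1+\epsilon)(j-1)b$, such that for large $n$
\begin{equation}\label{eq:b}
\varsigma\ts_{z^\star}(f_0(x))\ge b'\quad(x\in B),\qquad\varsigma s_y(g(x))\le b\quad(\mathrm{dist}(x,B)\le\omega).
\end{equation}
The second inequality holds for every label $y$ and every regular $g$.

Let $\pi^\star=Q_{f_0}(B\times\{z^\star\})>0$. For a target dataset $Z=((x_l,z_l))_{l\le n}$, define
\[
S=\{l:x_l\in B,\ z_l=z^\star\},\qquad T(\phi)=\varsigma\sum_{l\in S}\phi(x_l).
\]
Let $G$ be the event that $\#S\le(1+\epsilon)\pi^\star n$ and that every closed ball of radius $\omega$ contains at most $L$ of the points $x_l$. This event depends only on $Z$. Finally, set
\[
t_0=(1+\epsilon)(j-1)b\,\pi^\star n\sigma^2 .
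\]

Fix a converter $\mathsf K$. The main estimate concerns one wave on a known background.

\begin{proposition}\label{prop:one}
Let $g$ be a regular density. Draw a random wave $v$, source data $O\sim P_{g+v}^{\otimes N}$, and $Z\sim\mathsf K(O)$. Uniformly in $g$ and $\mathsf K$,
\[
\E\big[\one_GT(v)^2\big]\lesssim n\sigma^2L,\qquad\E\big[\one_G\big(\E[T(v)\mid O,Z]-t_0\big)_+\big]=o(n\sigma^2).
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:lower}}

We compare two laws of $(h,Z)$. Under the \emph{real} law, $Z\sim Q_f^{\otimes n}$. Under the \emph{converted} law, $O\sim P_f^{\otimes N}$ and $Z\sim\mathsf K(O)$. If $f$ takes values outside $U$, both laws generate the data from $f_0$ instead. By \eqref{eq:sup}, their total variation distance is at most the worst-case error of $\mathsf K$ on $\cF$, plus $o(1)$.

\smallskip
\noindent\underline{\sc Step 1. Real data.} If some ball of radius $\omega$ contains more than $L$ points, then some point has $L$ others within distance $2\omega$. This has probability at most $n(Cn\omega^d)^L\to0$. Also, $\#S/n\to\pi^\star$ in probability by \eqref{eq:sup}. Hence $\mathbb P(G)\to1$.

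Since $\E\|h\|_2^2=D\sigma^2$, the conditional variance of $T(h)$ given $h$ is $O(n\|h\|_2^2)=O_P(A)$. Let $\mathcal Z(f)=\sum_z\int\tw_z(f)$. When $f$ takes values in $U$, the conditional mean is
\[
\frac{n\varsigma}{\mathcal Z(f)}\Big\{\int_Bh\,\tw_{z^\star}(f_0)+\int_Bh^2\,\tw'_{z^\star}(f_0)+O(\|h\|_\infty\|h\|_2^2)\Big\}.
\]
By \eqref{eq:bessel}, the first integral contributes $O_P(n\sqrt{Da^2/p})=O_P(\sqrt{nA/p})=o_P(A)$. The last term also contributes $o_P(A)$.

For the middle term put $\psi=\one_B\tw'_{z^\star}(f_0)$. The diagonal sum $\sum_i\int v_i^2\psi$ has mean $D\sigma^2\int\psi$ and variance $O(Da^4)$. The terms $\int v_iv_{i'}\psi$ with $i<i'$ are centered and uncorrelated. By \eqref{eq:bessel}, each has second moment $O(a^4/p)$. As $D,p\to\infty$, we obtain $\int h^2\psi=D\sigma^2(\int\psi+o_P(1))$.

By \eqref{eq:b}, $\varsigma\int\psi\ge b'\pi^\star\mathcal Z(f_0)$. Moreover $\mathcal Z(f)\to\mathcal Z(f_0)$ in probability and $A\to\infty$. Therefore, under the real law,
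\begin{equation}\label{eq:real}
T(h)\ge(b'\pi^\star-o_P(1))A .
\end{equation}

\smallskip
\noindent\underline{\sc Step 2. Converted data.} Let $\mathcal G_i$ be the $\sigma$-field generated by $O,Z,v_1,\dots,v_i$, so that $G\in\mathcal G_0$. Put
\[
U_i=\E\big[T(v_i)\mid O,Z,(v_{i'})_{i'\ne i}\big].
\]
Condition on the other waves and apply Proposition~\ref{prop:one} with $g=f_0+h-v_i$. Backgrounds that are not regular contribute negligibly, by \eqref{eq:sup} and the bound $|T(v_i)|\le na$. Uniformly in $i$, we get
\begin{equation}\label{eq:each}
\E[\one_GT(v_i)^2]\lesssim n\sigma^2L,\qquad\E[\one_G(U_i-t_0)_+]=o(n\sigma^2).
\end{equation}
The tower property gives $\E[T(v_i)\mid\mathcal G_{i-1}]=\E[U_i\mid\mathcal G_{i-1}]$. Hence
\[
T(h)\le Dt_0+\sum_{i=1}^D\big\{T(v_i)-\E[T(v_i)\mid\mathcal G_{i-1}]\big\}+\sum_{i=1}^D\E[(U_i-t_0)_+\mid\mathcal G_{i-1}].
\]
Multiply by $\one_G$. The first sum is then a sum of martingale differences, with second moment $O(AL)=o(A^2)$ by \eqref{eq:each}. The second sum is nonnegative and has mean $o(A)$. Therefore, under the converted law and uniformly in $\mathsf K$,
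\begin{equation}\label{eq:fake}
\one_GT(h)\le\{(1+\epsilon)(j-1)b\,\pi^\star+o_P(1)\}A .
\end{equation}

\smallskip
\noindent\underline{\sc Step 3. Conclusion.} Choose $b''$ strictly between $(1+\epsilon)(j-1)b$ and $b'$. By \eqref{eq:real} and \eqref{eq:fake}, the event $G\cap\{T(h)\ge b''\pi^\star A\}$ has probability tending to one under the real law and to zero under the converted law. The convergence is uniform in $\mathsf K$, so $\delta_\cF(N,n)\to1$. \qed

\subsection{Proof of Proposition~\ref{prop:one}}

For large $n$, every $g+v$ is a density with values in $U$. Write $O=((X_i,Y_i))_{i\le N}$. Let $\E_g$ denote expectation when $O\sim P_g^{\otimes N}$ and $Z\sim\mathsf K(O)$. Put $s_i=s_{Y_i}(g(X_i))$, which is bounded. By Condition~\ref{cond:source}, the likelihood ratio of $g+v$ to $g$ for the first $i$ observations is
\[
\Lambda_v^{(i)}=\prod_{l\le i}\{1+s_lv(X_l)\}.
\]
Write $\Lambda_v=\Lambda_v^{(N)}$.

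\smallskip
\noindent\underline{\sc Step 1. The likelihood ratio.} We have $\E_g[s_iv(X_i)]=\sum_yw_y'\int v=0$. Thus $\Lambda_v^{(i)}$ is a martingale in $i$. For fixed even $q$, $\E_g(\Lambda_v^{(i)})^q\le(1+Ca^2)^N\lesssim1$. The $i$-th increment is at most $Ca\Lambda_v^{(i-1)}$ in absolute value. Hence \eqref{eq:rosenthal} gives, uniformly in $v$ and $i$,
\begin{equation}\label{eq:lr}
\big(\E_g|\Lambda_v^{(i)}-1|^q\big)^{1/q}\lesssim a\sqrt N\le n^{-\eta/2}.
\end{equation}

\smallskip
\noindent\underline{\sc Step 2. The second moment.} On $G$, \eqref{eq:kernel} gives
\[
\Ev T(v)^2=\sum_{l,l'\in S}\Gamma(x_l-x_{l'})\le\sigma^2n\,(L+1/N+2n/p)\lesssim n\sigma^2L .
\]
Using $\Lambda_v\le2+2|\Lambda_v-1|^q$ and $|T(v)|\le na$, we obtain
\[
\E[\one_GT(v)^2]=\E_g\big[\one_G\Ev[\Lambda_vT(v)^2]\big]\lesssim n\sigma^2L+n^2a^2n^{-q\eta/2}.
\]
Taking $q\ge2/\eta$ proves the first claim.

\smallskip
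\noindent\underline{\sc Step 3. Linearizing the posterior mean.} Since $\Lambda_v=1+\sum_is_iv(X_i)\Lambda_v^{(i-1)}$ and $\Ev v(x)=0$,
\begin{equation}\label{eq:expand}
\Ev[\Lambda_vv(x)]=\sum_{i=1}^Ns_i\Gamma(x-X_i)+\Phi(x),
\end{equation}
where
\[
\Phi(x)=\sum_{i=1}^Nd_i(x),\qquad d_i(x)=s_i\,\Ev\big[v(x)v(X_i)(\Lambda_v^{(i-1)}-1)\big].
\]
For fixed $x$, the $d_i(x)$ are martingale differences under $\E_g$. Put $W_i=\{\Ev(\Lambda_v^{(i)}-1)^2\}^{1/2}$. Then $|d_i(x)|\lesssim a^2W_{i-1}$. Since $X_i$ has a bounded density, the second inequality in \eqref{eq:bessel}, applied with $\zeta_v=v(x)(\Lambda_v^{(i-1)}-1)$, gives
\[
\E_{i-1}d_i(x)^2\lesssim a^4W_{i-1}^2/p .
\]
By Jensen's inequality and \eqref{eq:lr}, $(\E_gW_i^q)^{1/q}\lesssim n^{-\eta/2}$. Hence \eqref{eq:rosenthal} yields
\[
(\E_g|\Phi(x)|^q)^{1/q}\lesssim a^2\big(\sqrt{N/p}+N^{1/q}\big)n^{-\eta/2}\lesssim a^2N^{1/q}n^{-\eta/2}.
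\]
The function $\Phi$ is a trigonometric polynomial with frequencies $|k|\le rR$. By \eqref{eq:nikolskii}, for a large enough fixed $q$,
\begin{equation}\label{eq:remainder}
\E_g\|\Phi\|_\infty\lesssim a^2(pN)^{1/q}n^{-\eta/2}=o(\sigma^2).
\end{equation}

\smallskip
\noindent\underline{\sc Step 4. Counting collisions.} Let $\nu(x)=\#\{i:|X_i-x|\le\omega\}$. For $x\in B$, \eqref{eq:kernel} and \eqref{eq:b} imply
\begin{equation}\label{eq:local}
\varsigma\sum_is_i\Gamma(x-X_i)\le\sigma^2\{b\,\nu(x)+O(1/n+N/p)\}.
\end{equation}
This step uses both $K\ge0$ and $K\le1$.

Call a source point \emph{crowded} if at least $j-1$ other source points lie within distance $2\omega$ of it. Let $N_{\rm cr}$ be the number of crowded points. By \eqref{eq:scales},
\[
\E_gN_{\rm cr}\le N(CN\omega^d)^{j-1}\lesssim n^{1-\eta/2}.
\]
If $\nu(x_l)\ge j$, every source point counted by $\nu(x_l)$ is crowded. On $G$, each source point is within distance $\omega$ of at most $L$ output points. Therefore, on $G$,
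\[
\sum_{l\in S}\nu(x_l)\le(j-1)\,\#S+LN_{\rm cr}.
\]
Combining this with \eqref{eq:expand} and \eqref{eq:local} gives, on $G$,
\[
\Ev[\Lambda_vT(v)]\le t_0+b\sigma^2LN_{\rm cr}+n\|\Phi\|_\infty+o(n\sigma^2).
\]
By \eqref{eq:remainder} and the bound on $\E_gN_{\rm cr}$, it follows that
\begin{equation}\label{eq:unnormalized}
\E_g\big[\one_G(\Ev[\Lambda_vT(v)]-t_0)_+\big]=o(n\sigma^2).
\end{equation}

\smallskip
\noindent\underline{\sc Step 5. Conclusion.} Let $\bar\Lambda=\Ev\Lambda_v$. In the experiment of the proposition, $(O,Z)$ has density $\bar\Lambda$ with respect to its law under $\E_g$. Since $Z$ depends on $v$ only through $O$, Bayes' formula gives $\E[T(v)\mid O,Z]=\Ev[\Lambda_vT(v)]/\bar\Lambda$. The second expectation in the proposition thus equals
\[
\E_g\big[\one_G(\Ev[\Lambda_vT(v)]-t_0\bar\Lambda)_+\big]\le o(n\sigma^2)+t_0\,\E_g|\bar\Lambda-1|=o(n\sigma^2),
\]
by \eqref{eq:unnormalized} and \eqref{eq:lr}. \qed

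\section{Proofs for the Examples}

\subsection{A pilot with small fourth-power error}

The following is a multiscale version of the minimum distance estimator of \cite{yatracos}.

\begin{lemma}\label{lem:pilot}
Let $\cF$ have entropy exponent at most $\gamma$. There is a pilot such that, for every $f\in\cF$, with probability at least $1-1/N$,
\[
\|e\|_q^q=\tilde O\big(N^{-\min\{1,\,q/(2+\gamma)\}}\big),\qquad q\in\{2,4\}.
\]
\end{lemma}

\begin{proof}
For a measurable set $E$, we have $P_f(E\times\{y^\circ\})=\int_Ew_{y^\circ}(f)$. This is a known affine function of $\int_Ef$ with slope $w'_{y^\circ}\ne0$. Inverting it at the empirical frequency gives an unbiased estimate $\hat F(E)$ of $\int_Ef$.

For each dyadic $t\in[1/N,1]$, take a smallest $(t/8)$-net of $\cF$. Let $\mathcal E_t$ consist of the sets $\{g-g'>t\}$ with $g,g'$ in this net. Put $H_t=t^{-\gamma}+\log N$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$,
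\[
\Big|\hat F(E)-\int_Ef\Big|\le B_t(E):=C\Big(\sqrt{|E|H_t/N}+H_t/N\Big)\qquad\text{for all $t$ and all }E\in\mathcal E_t,
\]
where $C\ge1$ is a large constant.

Fix a finite $(1/N)$-net inside $\cF$. Let $\hf$ be its first element that satisfies these inequalities with $2B_t(E)$ in place of $B_t(E)$, and let $\hf=1$ if there is none. On the event above such an element exists, because $B_t(E)\ge1/N$. Then $|\int_Ee|\le3B_t(E)$.

Take $g,g'$ in the net at level $t$, within $t/8$ of $f$ and $\hf$ respectively. The set $E=\{g-g'>t\}$ satisfies $\{e>2t\}\subseteq E\subseteq\{e>t/2\}$. Hence $t|E|/2\le3B_t(E)$, which gives $|E|\lesssim H_t/(Nt^2)$. The same argument applies to $-e$, so
\[
\|e\|_q^q\lesssim N^{-q}+\sum_tt^q\min\Big\{1,\frac{\log N}{Nt^{2+\gamma}}\Big\}.
\]
There are $O(\log N)$ terms. Bound each using $\min\{1,x\}\le x^\alpha$ with $\alpha=\min\{1,q/(2+\gamma)\}$.
\end{proof}

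\subsection{Proof of Corollary~\ref{cor:entropy}}

Part (a) follows from Lemma~\ref{lem:pilot} with $q=4$ and Theorem~\ref{thm:upper}(b). Part (b) follows from the lemma with $q=2$ and Theorem~\ref{thm:upper}(a).

For (c), let $\cF$ consist of the functions $1+c\cos(2\pi x_1)+h$ with values in $U$ such that $|c|\le1/2$ and, for some integer $i\ge1$:
\begin{itemize}
\item $\|h\|_\infty\le2^{-i}$;
\item $h$ is a sum of at most $2^{\gamma i}/i$ waves with amplitudes in $[0,1]$ and frequencies $|k|\le2^{(8+4\gamma)i}$.
\end{itemize}
To cover $\cF$ at scale $O(2^{-\ell})$, round $c$ to precision $2^{-\ell}$, and replace $h$ by zero if $i>\ell$. If $i\le\ell$, record the frequencies and round the amplitudes and phases to precision $2^{-\ell-\gamma i}$. This takes $O(\ell)$ bits per wave. The total is $O(\ell+\ell\max_{i\le\ell}2^{\gamma i}/i)=O(2^{\gamma\ell})$ bits. So $\cF$ has entropy exponent at most $\gamma$.

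Let $1<\rho<1+\gamma/2$. Choose $\eta\in(0,1/4)$ with $\rho-1+2\eta<\gamma(1/2-\eta)$, and choose $i$ with $n^{\eta-1/2}\le2^{-i}<2n^{\eta-1/2}$. For large $n$ we have $D\le2^{\gamma i}/i$. Moreover $2^{(8+4\gamma)i}\gtrsim n^{2+\gamma}$, while $\mu_2(\rho)+2\eta<3/2+\gamma$. Theorem~\ref{thm:lower} therefore applies with $j=2$. \qed

\subsection{Proof of Corollary~\ref{cor:barron}}

For $2\le j\le\infty$, the expression $\rho/2+\beta\mu_j(\rho)/d$ is strictly increasing in $\rho$ and equals $1$ at $\rho=\rho_j$. If $d>2\beta$, the numbers $\rho_j$ increase to $\rho_\infty$. Otherwise they are all at most $1$.

\smallskip
\noindent\underline{\sc Step 1. Lower bound.} Let $1<\rho<\rho_J$. Choose an integer $j$ with $2\le j\le J$ and $\rho<\rho_j$. In Theorem~\ref{thm:lower}, $f_0$ has weighted coefficient sum $|c|<1/2$. That of $h$ is at most
\[
Da\,n^{\beta(\mu_j(\rho)+2\eta)/d}\lesssim n^{\rho/2+\beta\mu_j(\rho)/d-1+(3/2+2\beta/d)\eta},
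\]
which tends to zero for small $\eta$. Hence $f_0+h\in\mathcal B_\beta$ for large $n$, and the theorem applies.

\smallskip
\noindent\underline{\sc Step 2. Upper bound for $J=1$.} We bound the entropy by Maurey's sampling argument, as in \cite{barron}. Removing the frequencies $|k|>t^{-1/\beta}$ changes $f$ by at most $t$. What remains of $f-1$ is a convex combination of waves with a common amplitude of at most $1/2$. Sample $O(t^{-2}\log(2/t))$ waves from this combination. By Hoeffding's inequality on a grid of mesh $t^{1+1/\beta}$, their average approximates the combination uniformly within $O(t)$ with positive probability. Rounding the amplitude and phases gives an $O(t)$-net of log-cardinality $O(t^{-2}\log^2(2/t))$.

So $\mathcal B_\beta$ has entropy exponent at most $\gamma$ for every $\gamma>2$. Given $\rho>1$, choose $\gamma>2$ with $4\rho>2+\gamma$. Then Lemma~\ref{lem:pilot} and Theorem~\ref{thm:upper}(b) apply.

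\smallskip
\noindent\underline{\sc Step 3. Upper bound for $J\ge2$.} Let $\rho>\max\{1,\rho_J\}$, so that also $\rho>\rho_2$. We use soft thresholding \cite{donoho}. For $k\ne0$, the empirical mean $\zeta_k$ of $\one\{Y=y^\circ\}e^{-2\pi ik\cdot X}/w'_{y^\circ}$ is unbiased for $f_{[k]}$. Put $\tau=C\sqrt{(\log N)/N}$ with $C$ large. With probability at least $1-1/N$, we have $|\zeta_k-f_{[k]}|\le\tau$ for all $0<|k|\le N^{1/\beta}$.

For these $k$, let $\hf_{[k]}$ be the point closest to $0$ in the disc of radius $\tau$ around $\zeta_k$. Set $\hf_{[0]}=1$ and all other coefficients to zero. On the event above, each disc contains $f_{[k]}$, and the omitted coefficients of $f$ are at most $1/N$. By the properties of projection onto a convex set,
\[
|\hf_{[k]}|\le|f_{[k]}|,\qquad|e_{[k]}|\le\min\{|f_{[k]}|,2\tau\}\qquad(k\ne0).
\]
In particular $\hf\in\mathcal B_\beta$. Whenever $\hf\notin\mathcal B_\beta$, we replace it by $1$. We now bound the three terms in Theorem~\ref{thm:upper}(c).

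First, split the frequencies at $k_0=\tau^{-1/(d+\beta)}$. The Hausdorff--Young inequality gives
\[
\|e\|_4^4\le\Big(\sum_k|e_{[k]}|^{4/3}\Big)^3\lesssim\big(k_0^d\tau^{4/3}+k_0^{-\beta}\tau^{1/3}\big)^3\lesssim\tau^{\frac{d+4\beta}{d+\beta}}=\tilde O(N^{-1/\rho_2})=o(1/n).
\]
Second, $\min\{1,x\}^2\le x^\beta$ for $x\ge0$, because $\beta\le2$. By Jensen's inequality and Parseval's identity,
\[
\|e-\Pi e\|_2^2\le2^d\sup_{|x|\le1/m}\|e(\cdot+x)-e\|_2^2\lesssim\sum_k|e_{[k]}|^2\min\{1,|k|/m\}^2\lesssim\tau m^{-\beta}.
\]
Third, $\|e\|_2^2\le\tau$ and
\[
\|\hf-\Pi\hf\|_\infty\lesssim\sum_{k\ne0}|f_{[k]}|\min\{1,|k|/m\}\lesssim m^{-\beta/2}.
\]
The last two terms are therefore $\tilde O(n^{-\rho/2-\beta\mu/d})$. Since $\rho>\rho_J$, this is $o(1/n)$ when $\mu$ is close enough to $\mu_J(\rho)$. \qed

\subsection{Proof of Corollary~\ref{cor:holder}}

Put $\bar\rho_j=1/j+(1-1/j)d/(2\beta)$, the solution of $\mu_j(\rho)=d/(2\beta)$. If $d>2\beta$, these numbers increase to $\bar\rho_\infty$. Otherwise they are all at most $1$.

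Let $1<\rho<\bar\rho_J$, and choose an integer $j$ with $2\le j\le J$ and $\rho<\bar\rho_j$. In Theorem~\ref{thm:lower}, $f_0$ has H\"older constant at most $\pi<4$. By Bernstein's inequality for derivatives of trigonometric polynomials, $h$ has H\"older constant
\[
O\big(n^{\eta-1/2+\beta(\mu_j(\rho)+2\eta)/d}\big).
\]
This tends to zero for small $\eta$, so the theorem gives the lower bound.

Now let $\rho>\max\{1,\bar\rho_J\}$, so that $\rho>\bar\rho_2=(2\beta+d)/(4\beta)$. Partition $\T^d$ into dyadic cubes of side $\asymp N^{-1/(2\beta+d)}$. On each cube $E$, let $\hf$ be $\hat F(E)/|E|$ truncated to $U$, with $\hat F$ as in Lemma~\ref{lem:pilot}. By Bernstein's concentration inequality, $\|e\|_\infty=\tilde O(N^{-\beta/(2\beta+d)})$ with probability at least $1-1/N$. Hence $n\|e\|_4^4\to0$.

Take $\mu$ close to $\mu_J(\rho)$, and let $m$ be a power of two with $m^d\asymp n^\mu$. The cells refine the cubes of the pilot, so $\Pi\hf=\hf$ and
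\[
n\|e-\Pi e\|_2^2=n\|f-\Pi f\|_2^2\lesssim n^{1-2\beta\mu/d}\to0 .
\]
Theorem~\ref{thm:upper}(c) gives the upper bound. \qed

\end{document}
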